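# The Success Probability of the DCS One-Stage Greedy Algorithm for Gaussian Signals with Common Sparse Supports

Claude

*Autonomous unpublished manuscript*

## Setup

We study distributed compressed sensing (DCS) in the common sparse support model of Sarvotham, Wakin, Baron, Duarte and Baraniuk [1]. The signals $x_1,\dots,x_J\in\mathbb R^N$ vanish outside an unknown set $\Omega$ of size $K$, and their entries on $\Omega$ are i.i.d. $\mathcal N(0,\sigma^2)$. Signal $j$ is observed without noise through $y_j=\Phi_jx_j$. The $M\times N$ matrices $\Phi_j$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of the signals.

All results assume $2\le K\le N/2$. By scaling and relabeling, we take $\sigma=1$ and $\Omega=\{1,\dots,K\}$.

We put $L=\log N$ and $\mu=M(M+1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. For real $\nu>0$, the density and distribution function of $\chi^2_\nu$ are $f_\nu$ and $F_\nu$.

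## Recovery

Let $\phi_{j,n}$ be column $n$ of $\Phi_j$. The one-stage algorithm, called Trivial Pursuit in [2], returns the indices of the $K$ largest values of

$$\theta_n=\frac1J\sum_{j=1}^J\langle y_j,\phi_{j,n}\rangle^2 .$$

Let $p_s$ be the probability that it returns $\Omega$. The report [1] computes the mean and variance of $\theta_n$ on the support ($m_g,\sigma_g^2$) and off it ($m_b,\sigma_b^2$). Treating the $\theta_n$ as independent Gaussians, it proposes, without an error bound,

$$p_s\approx p_G:=\Pr[m_b+\sigma_bZ^+<m_g+\sigma_gZ^-].\tag{1}$$

Here $Z^+$ is the maximum of $N-K$ independent standard normals and $Z^-$ is the minimum of $K$ further ones.

We first find the full joint law of the statistics. Our main result, Theorem 2, then replaces (1) by a formula with an error bound that is uniform in $M$ and $J$.

**Theorem 1** *Let $A_j\sim\chi^2_M$, $B_j\sim\chi^2_{K-1}$ and $g_{jn}\sim\mathcal N(0,1)$ be independent, and set*

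$$R_j=\sum_{n\in\Omega}g_{jn}^2,\qquad V_j=A_j(A_j+B_j),\qquad W_j=A_jR_j .$$

*Then $(J\theta_n)_{n\le N}$ has the same joint law as $(S_n)_{n\le N}$, where*

$$S_n=\begin{cases}\sum_jW_jg_{jn}^2&\text{if } n\notin\Omega,\\ \sum_jV_jg_{jn}^2&\text{if } n\in\Omega.\end{cases}$$

**Theorem 2** *Let $\nu=JM/(M+2)$, $\rho=(M+K+1)/K$, and*

$$\tilde p=(N-K)\int_0^\infty F_\nu(x)^{N-K-1}\,[1-F_\nu(x/\rho)]^K f_\nu(x)\,dx .$$

*For all $M\ge1$ and $J\ge1$,*

$$|p_s-\tilde p|\le C\log K\,\sqrt{\frac{\log N}{K}} .$$

*In particular, the error tends to zero uniformly in $M$ and $J$ when $\log N=o(K/\log^2K)$.*

**Corollary 1** *Let $N\to\infty$ with $K=N^{\gamma+o(1)}$ for a fixed $0<\gamma<1$, and with $M=o(K)$.*

*(a) For fixed $\epsilon>0$, $p_s\to1$ if $J\ge(1+\epsilon)J^*$ and $p_s\to0$ if $J\le(1-\epsilon)J^*$, where*

$$J^*=\frac{4K^2(M+2)}{M(M+1)^2}(1+\sqrt\gamma)^2\log N .$$

*(b) We have $\sup_J|p_s-p_G|\to0$ if and only if $\log N=o(M)$ and $M=o(K/\log N)$.*

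The next two theorems cover what an additive error bound leaves open: small failure probabilities, and $N$ very large compared with $K$.

**Theorem 3** *Let $M,J\ge1$ and $0<\delta\le1/2$. Put $\ell_N=\log(N/\delta)$, $\ell_K=\log(K/\delta)$, $\kappa=K+\log(J/\delta)$, and*

$$J_0=\frac{\kappa^2\ell_N}{M^2}+\frac{\ell_K}{\log\big(1+M\ell_K/(\kappa\ell_N)\big)} .$$

*If $J\ge CJ_0$, then $1-p_s\le\delta$. If $J\le cJ_0$, then $1-p_s>\delta$.*

**Corollary 2** *For $1\le M\le K$, Theorem 3 holds with $J_0$ replaced by*

$$\frac{\big(K+\log(1/\delta)+\log\log N\big)^2}{M^2}\,\log\frac N\delta .$$

**Theorem 4** *Fix $M$ and $K$.*

*(a) If $N$ is fixed and $J\to\infty$, then, with $u=(\mu J)^{1/3}$,*

$$1-p_s\sim\frac{2\sqrt{\pi/3}\;K(N-K)}{\Gamma(\frac M2)\Gamma(\frac{K-1}2)}\;J\Big(\frac u2\Big)^{(M+K-4)/2}e^{-3u/2}.$$

*(b) If $N\to\infty$, then*

$$\sup_J\Big|p_s-\Pr\Big[W_1<\frac{\mu J}{2\log N}\Big]^J\Big|\to0 .$$

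*In this limit $p_s$ passes from $0$ to $1$ at $J\sim2\mu^{-1}\log N\,(\log\log N)^2$.*

**Remark 1** *The closest earlier results are those of Ramesh, Murthy and Tyagi. For this algorithm, [3, Theorem 2] gives the sufficient condition $J\ge C(1+K/M)^2\log(K(N-K)/\delta)$ when $M\ge\log^2K$. For $M<K/2$ and $\delta=1/3$, [3] also shows that no decoder improves this order. A similar sufficient condition holds for deterministic coefficients of comparable magnitudes when $M\ge2\log(N/\delta)$ [4]. These papers allow noise, which we do not, but give neither a formula for $p_s$ nor sharp constants. Thresholding with one dictionary shared by all signals is analyzed in [5].*

**Remark 2** *For $M\le K$, Corollary 2 shows that the algorithm attains the rate of [3] exactly when $\log(1/\delta)+\log\log N=O(K)$. In that range no lower bound on $M$ is needed, as anticipated in [3, Remark 2]. Outside it the rate fails, so the arXiv statement of [3, Theorem 2] needs a restriction. Likewise, (1) predicts a failure probability exponentially small in $J$, whereas the true exponent has order $J^{1/3}$.*

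**Remark 3** *The choice of $\nu$ follows Satterthwaite's moment matching [6]; see [7] for recent error bounds. Lemma 4 uses saddlepoint inversion [8]. Lemma 7 is a case of Nagaev's single big jump principle [9], proved in the form we need. The factor $(1+\sqrt\gamma)^2$ is familiar from exact variable selection in regression [10].*

## Proof of Theorem 1

The idea is to separate the length of the vector of on-support correlations from its direction. Signals are independent, so we treat one and drop the index $j$.

Let $R=\|x\|^2\sim\chi^2_K$. Given $x$, choose an orthonormal basis of $\mathbb R^\Omega$ whose first vector is $x_\Omega/\sqrt R$. In this basis $\Phi_\Omega=[\phi,\Phi']$ still has i.i.d. standard normal entries, and $y=\sqrt R\,\phi$. Put $A=\|\phi\|^2$ and $B=\|\Phi'^T\phi\|^2/A$. Then $R$, $A\sim\chi^2_M$ and $B\sim\chi^2_{K-1}$ are independent, and

$$\|y\|^2=AR,\qquad\|\Phi_\Omega^Ty\|^2=A(A+B)R .$$

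For orthogonal $O$, the map $(x_\Omega,\Phi_\Omega)\mapsto(Ox_\Omega,\Phi_\Omega O^T)$ preserves the joint law and the values of $A,B,R$. It sends $\Phi_\Omega^Ty$ to $O\Phi_\Omega^Ty$. Hence the direction $\omega$ of $\Phi_\Omega^Ty$ is uniform and independent of $(A,B,R)$.

It follows that $g_\Omega=\sqrt R\,\omega$ is standard normal, independent of $(A,B)$, and satisfies $\Phi_\Omega^Ty=\sqrt{A(A+B)}\,g_\Omega$. For $n\notin\Omega$, the variables $g_n=\langle y,\phi_n\rangle/\|y\|$ are i.i.d. standard normal and independent of $(x,\Phi_\Omega)$. ∎

Weighting the $\chi^2_M$ density by $a^k$ gives a multiple of the $\chi^2_{M+2k}$ density. Therefore

$$\begin{aligned}EW&=MK,&EW^2&=M(M+2)K(K+2),\\ EV&=M(M+K+1),&EV^2&=M(M+2)(M+K+3)(M+K+5).\end{aligned}\tag{2}$$

The moments in [1] are $m_b=EW$, $m_g=EV$, $J\sigma_b^2=3EW^2-m_b^2$ and $J\sigma_g^2=3EV^2-m_g^2$. Note that $m_g-m_b=\mu$.

From now on we work with the $S_n$. Thus $p_s=\Pr[S^+<S^-]$, where $S^+=\max_{n\notin\Omega}S_n$ and $S^-=\min_{n\in\Omega}S_n$. The on-support sums are i.i.d. given all $A_j,B_j$. The off-support sums are i.i.d. given all $A_j,B_j$ and the on-support $g_{jn}$.

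## Proof of Theorem 2

We compare each conditionally i.i.d. family with a chi-squared family, and then remove the dependence between the two families. Norms such as $\|A\|_2$ are taken over the index $j$.

We use the following standard Chernoff bounds [11, 12]. For independent $Z_j\sim\chi^2_d$ with real $d>0$, weights $w_j\ge0$, and $Q=\sum_jw_j(Z_j-d)$,

$$\Pr\big[Q>2\|w\|_2\sqrt{dx}+2\|w\|_\infty x\big]\le e^{-x},\qquad\Pr\big[Q<-2\|w\|_2\sqrt{dx}\big]\le e^{-x},\tag{3}$$

$$\Pr[\chi^2_d\le sd]\le(es)^{d/2}.\tag{4}$$

For i.i.d. $Y_j\ge0$,

$$\Pr\Big[\sum_jY_j<J\,EY-\sqrt{2Jx\,EY^2}\Big]\le e^{-x}.\tag{5}$$

Finally, $(\sum_jA_j^2)^{1/4}$ is a 1-Lipschitz function of $JM$ standard normals, with mean at most $(3JM^2)^{1/4}$. Gaussian concentration gives

$$\Pr\big[\|A\|_2>C(M\sqrt J+x)\big]\le e^{-x}.\tag{6}$$

Let $X^+$ be the maximum of $N-K$ independent copies of $\chi^2_\nu/\nu$, and let $X^-$ be the minimum of $K$ further copies. Take both independent of everything else. With $G_\nu(r)=\Pr[X^+<rX^-]$, we have $\tilde p=G_\nu(\rho)$. Four lemmas prepare the comparison.

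**Lemma 1** *If $d\ge1/3$ and $w\ne0$ in (3), then $\Pr[Q<0]\ge1/156$, and $\Pr[Q>\tau\sqrt d\,\|w\|_2]\ge ce^{-39\tau^2}$ for all $\tau\ge0$.*

**Proof of Lemma:** We have $EQ^4\le(3+12/d)(EQ^2)^2\le39(EQ^2)^2$, so Hölder's inequality gives $(E|Q|)^2\ge EQ^2/39$. The positive and negative parts of $Q$ both have mean $E|Q|/2$. By Cauchy–Schwarz, each sign has probability at least $1/156$.

Now multiply $Z_j$ by $1+s_j$, where $s_j=\tau w_j/(\sqrt d\,\|w\|_2)$. The relative entropy of the new law with respect to the old is $\frac d2\sum_j(s_j-\log(1+s_j))\le\tau^2/4$. Under the new law, $Q$ has mean $\tau\sqrt d\,\|w\|_2$ and exceeds it with probability at least $1/156$. If $p$ is the original probability of that event, data processing gives $\frac1{156}\log(1/p)\le\tau^2/4+\log2$. ∎

**Lemma 2** *For $\nu\ge1/3$, $r>0$ and $s>-1$, $|G_\nu(r(1+s))-G_\nu(r)|\le C|s|\sqrt{\nu\log K}$.*

**Proof of Lemma:** It suffices to bound the density of $\log X^-$ by $C\sqrt{\nu\log K}$, since the claim is trivial for $|s|\ge1/2$.

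Let $f,F$ be the density and distribution function of $\log\chi^2_\nu$. For $y\le\log\nu$, put $a=(\log f)'(y)=(\nu-e^y)/2$. Since $(\log f)''\ge-\nu/2$ to the left of $y$,

$$F(y)\ge f(y)\int_0^\infty e^{-at-\nu t^2/4}dt\ge\frac{cf(y)}{a+\sqrt\nu}.$$

By (3), $F(y)\le e^{-a^2/\nu}$. Hence $f\le CF\sqrt{\nu\log(e/F)}$ for $y\le\log\nu$. For larger $y$, log-concavity makes $f/F$ decreasing, so $f/F\le C\sqrt\nu$ and the same bound holds.

The minimum has density $Kf(1-F)^{K-1}$. Considering $F\le1/K$ and $F>1/K$ separately gives the required bound. ∎

**Lemma 3** *Suppose the densities $f,\tilde f$ satisfy $|f-\tilde f|\le\eta\tilde f$ on $[a,b]$. Suppose each has mass at most $K^{-2}$ below $a$ and at most $N^{-2}$ above $b$. Then replacing $f$ by $\tilde f$ changes the distribution function of the maximum of $N-K$ samples by at most $2\eta+1/K$. The same holds for the minimum of $K$ samples.*

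**Proof of Lemma:** Assume $\eta\le1/2$. For $t\ge a$, let $p,p'$ be the two masses above $t$, and let $q=\min(p,p')$. Then $|p-p'|\le2\eta q+N^{-2}$. With $n=N-K$,

$$|(1-p)^n-(1-p')^n|\le n|p-p'|(1-q)^{n-1}\le2\eta+1/N .$$

For $t<a$, both distribution functions are at most $K^{-2}$. For the minimum, repeat the argument with lower tails and $n=K$. ∎

**Lemma 4** *Let $w_j\ge0$, $\sum_jw_j=\nu$ and $b=\max(1,\|w\|_\infty)$. Assume $\nu\ge Cb^2L$ with $C$ large, and put*

$$\eta=\frac L\nu\Big|\sum_jw_j^2-\nu\Big|+\Big(\frac L\nu\Big)^{3/2}\sum_jw_j(w_j-1)^2 .$$

*For independent standard normals $g_j$, replacing the law of $\sum_jw_jg_j^2$ by $\chi^2_\nu$ changes the two distribution functions in Lemma 3 by at most $C\eta+1/K$.*

**Proof of Lemma:** We may assume $\eta\le1/2$, so $\nu/2\le\sum w_j^2\le2\nu$. By (3), both laws have mass at most $N^{-2}$ on either side of the interval $|q-\nu|\le8\sqrt{\nu L}$. Fix $q$ in this interval and put $\lambda=(1-\nu/q)/2$. Then $|\lambda|\le8\sqrt{L/\nu}\le1/(4b)$.

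For $z=\lambda+it$, let $h(w)=\int_0^1z(1-2zws)^{-1}ds$. The two cumulant generating functions are $\Lambda(z)=\sum w_jh(w_j)$ and $\tilde\Lambda(z)=\nu h(1)$. For $w\in[0,b]$ we have $|1-2zws|\ge1/2$, so $|h'|\le C|z|^2$ and $|h''|\le C|z|^3$. Taylor expansion at $w=1$ gives

$$|\Lambda(z)-\tilde\Lambda(z)|\le C\eta(1+|t|\sqrt\nu)^3 .$$

By concavity of the logarithm and Bernoulli's inequality,

$$|e^{\Lambda(z)-\Lambda(\lambda)}|\le\prod_j(1+t^2w_j^2)^{-1/4}\le(1+b^2t^2)^{-\nu/(8b^2)}\le(1+\nu t^2/24)^{-3}.$$

The final bound also holds for $\tilde\Lambda$, and $|\Lambda(\lambda)-\tilde\Lambda(\lambda)|\le C$.

Let $f$ be the density of $\sum w_jg_j^2$. Apply Fourier inversion along $\operatorname{Re}z=\lambda$, using $|e^v-e^{v'}|\le|v-v'|\max(|e^v|,|e^{v'}|)$. This yields

$$|f(q)-f_\nu(q)|\le C\eta\,\nu^{-1/2}e^{\tilde\Lambda(\lambda)-\lambda q}.$$

Tilting $\chi^2_\nu$ by $\lambda$ rescales it by $q/\nu$. Hence $e^{\lambda q-\tilde\Lambda(\lambda)}f_\nu(q)=(\nu/q)f_\nu(\nu)\ge c\nu^{-1/2}$, by Stirling's formula. So $|f(q)-f_\nu(q)|\le C\eta f_\nu(q)$, and Lemma 3 applies. ∎

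We now prove the theorem. We may assume that $\log K\sqrt{L/K}$ is below a small constant. Then $K$ is large and $L\le K$. The constants $C_1,c_1,c_2$ are chosen in that order.

### Many signals: $J\ge C_1(1+K/M)^2L$

Apply Theorem 3, whose proof does not use Theorem 2, with $\delta=1/K$. Write $J=t(1+K/M)^2L$. Then $\kappa\le CK(1+\log t)$. Since $\log(1+z)\ge z/(1+z)$,

$$J_0\le(1+\kappa/M)^2\ell_N\le CJ(1+\log t)^2/t .$$

So $p_s\ge1-1/K$ when $C_1$ is large.

By (3), with probability at least $1-2/N$, both $X^\pm$ lie within $C\sqrt{L/\nu}\le CC_1^{-1/2}M/(M+K)$ of $1$. For large $C_1$ this implies $X^+<\rho X^-$, so $\tilde p\ge1-2/N$.

### Few signals: $J\le c_1(K/M)^2L$

Here $J\le K^3$. By Lemma 1 and conditional independence, the following holds outside an event of probability $e^{-cK}+e^{-c\sqrt N}$:

$$S^-\le\sum_jV_j,\qquad S^+\ge\sum_jW_j+c\sqrt L\,\|W\|_2 .$$

By (3) and (6), outside a further event of probability $C/K$, all $R_j\ge K/2$ and

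$$\sum_j(V_j-W_j)=\|A\|_2^2+\sum_jA_j(B_j-R_j)\le C\|A\|_2\big(M\sqrt J+\sqrt{K\log K}\big).$$

Now $\|W\|_2\ge K\|A\|_2/2$ and $M\sqrt J\le K\sqrt{c_1L}$. For small $c_1$ we get $S^+>S^-$, so $p_s\le C/K$.

Similarly, Lemma 1 gives $X^-\le1$ and $X^+\ge1+c\sqrt{L/\nu}>\rho$ with probability at least $1-C/K$. Thus $\tilde p\le C/K$.

### The remaining values of $J$ when $M\le c_2K$

Let $U_j$ denote either $W_j/EW$ or $V_j/EV$, and let $\bar U$ be its average over $j$. By (2), $(\nu/J)EU^2=1+O(1/K)$. The variables $A_j/M$, $R_j/K$ and $(A_j+B_j)/(\rho K)$ are within $C/\sqrt M$ of $1$ in eighth mean. Hence $E(U-1)^4\le C/M^2$, and both $U$ and $U^2$ have variance at most $C/M$.

We have $c_1L/c_2^2\le J\le CK^3$. For small $c_2$, (3) and (5) show that

$$\mathcal E=\{\bar U\ge1/2,\ \|U\|_\infty\le C(1+M^{-1}\log K)\}$$

has probability at least $1-C/K$. Put $w_j=\nu U_j/(J\bar U)$. On $\mathcal E$ we have $b^2L/\nu\le C(M+\log K)^2/K^2$, so Lemma 4 applies. Also, on $\mathcal E$,

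$$\frac1\nu\Big|\sum_jw_j^2-\nu\Big|\le4\Big|\frac\nu{J^2}\sum_jU_j^2-\bar U^2\Big|,\qquad|w_j-1|\le2\Big(|U_j-1|+|\bar U-1|+\frac2M\Big).$$

Taking expectations and using $J\ge c_1(K/M)^2L$,

$$E[\eta;\mathcal E]\le C\Big(\frac LK+\frac L{\sqrt{JM}}+\frac{L^{3/2}}{M\sqrt J}\Big)\le C\sqrt{\frac LK}.\tag{7}$$

First condition on all $A_j,B_j$ and the on-support $g_{jn}$. Lemma 4 and (7) give

$$p_s=\Pr\Big[X^+\sum_jW_j<S^-\Big]+O\big(\sqrt{L/K}\big).$$

By (3), (5) and (6), with probability at least $1-C/K$,

$$\sum_jA_j\ge JM/2,\qquad\Big|\sum_jA_j(R_j-K)\Big|\le CM\sqrt{JK\log K}.$$

Set $\epsilon=C\sqrt{\log K/(JK)}$. Up to $O(\sqrt{L/K})$, it follows that $p_s$ lies between the two numbers

$$\Pr\Big[(1\pm\epsilon)KX^+\sum_jA_j<S^-\Big].$$

In these events the left side no longer involves the on-support $g_{jn}$. Condition on $X^+$ and all $A_j,B_j$, and apply Lemma 4 and (7) to $S^-$. The two numbers become

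$$E\,G_\nu\Big(\rho\,\frac{1+\xi}{1\pm\epsilon}\Big)+O\big(\sqrt{L/K}\big),\qquad\xi=\frac{\sum_j(V_j-\rho KA_j)}{\rho K\sum_jA_j}.$$

The terms $V_j-\rho KA_j=A_j(A_j-M-2)+A_j(B_j-K+1)$ are centered, with variance at most $CM^2K$. Hence $E[|\xi|;\sum A_j\ge JM/2]\le C/\sqrt{JK}$. Lemma 2 now gives

$$|p_s-\tilde p|\le C\sqrt{L/K}+C\log K/\sqrt K .$$

### The remaining values of $J$ when $M>c_2K$

Here $J\le CL$. By (3), with probability at least $1-C/K$, all the ratios $W_j/(MK)$ and $V_j/(\rho MK)$ lie within $C\sqrt{\log K/K}$ of $1$. The sums $\sum_jg_{jn}^2$ are i.i.d. $\chi^2_J$. Lemma 2 therefore gives

$$|p_s-G_J(\rho)|\le C\log K\sqrt{L/K}.$$

It remains to replace $J$ by $\nu$. We have $J-\nu=2J/(M+2)\le CL/K$. On $[K^{-13},CL]$,

$$\log\frac{f_J(x)}{f_\nu(x)}=\frac{J-\nu}2\log\frac x2+\log\frac{\Gamma(\nu/2)}{\Gamma(J/2)}=O\Big(\frac{L\log K}K\Big).$$

The tail conditions of Lemma 3 follow from (3) and (4). The event defining $G$ is unchanged by a common rescaling, so $|G_J(\rho)-G_\nu(\rho)|\le CL\log K/K$. Since $L\le K$, Theorem 2 follows. ∎

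## Proof of Corollary 1

We express both $p_s$ and $p_G$ through the single variable $D=Z^+-Z^-$. Put

$$\alpha=\frac{M+1}K,\qquad h=\sqrt{2/\nu},\qquad\beta=\frac{\sqrt\gamma}{1+\sqrt\gamma}<\frac12 .$$

By the classical limit theorem for normal extremes, $D/\sqrt{2L}\to1+\sqrt\gamma$ and $Z^-/D\to-\beta$ in probability. For suitable $d_N$, the variable $L(\log D-d_N)$ converges in law to a positive combination of two independent Gumbel variables. This limit has a positive density on $\mathbb R$. The expansions below hold on an event of probability $1-o(1)$.

By (2), $\sigma_b/m_b=h\sqrt{(M+3)/(M+2)}\,(1+O(1/K))$ and $\sigma_g/\sigma_b=1+\alpha+O(1/K)$. So, for every $J$, the event in (1) reads

$$\log D<\log\frac\alpha h-\alpha\beta-\frac12\log\frac{M+3}{M+2}+o(\alpha)+O(1/K).\tag{8}$$

By (8) and the first two cases in the proof of Theorem 2, we may restrict to $cL\le J\alpha^2\le CL$. Below this window both probabilities tend to $0$, and above it both tend to $1$. Inside it, $\nu/L\to\infty$.

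For $X=\chi^2_\nu/\nu$, define the increasing transform $r=\operatorname{sign}(X-1)\sqrt{\nu(X-1-\log X)}$. By Stirling's formula, the density of $r$ is the standard normal density times $(1+O(1/\nu))hr/(X-1)$. This factor is $1+o(1)$ on $|r|\le3\sqrt L$, and Chernoff's bound gives $\Pr[\pm r>t]\le e^{-t^2/2}$. By Lemma 3, we may replace the transforms of $X^\pm$ by $Z^\pm$.

Since $\log X=hr-h^2r^2/6+O(|hr|^3)$ and $hD=O(\alpha)$, the event defining $\tilde p$ becomes

$$hD-\tfrac16(1-2\beta)(hD)^2<\alpha-\tfrac12\alpha^2+o(\alpha^2),$$

that is,

$$\log D<\log\frac\alpha h-\frac{\alpha(1+\beta)}3+o(\alpha).\tag{9}$$

Theorem 2 and (9) give (a).

The explicit thresholds in (9) and (8) differ by

$$\Delta=\tfrac12\log\tfrac{M+3}{M+2}-\tfrac13\alpha(1-2\beta).$$

If $L/M\to0$ and $L\alpha\to0$, then $\Delta$ and all the error terms are $o(1/L)$. Hence $\sup_J|p_s-p_G|\to0$.

Otherwise, along a subsequence, one of $L/M$ and $L\alpha$ is bounded away from zero. The other tends to zero, because their product is $O(L^2/K)$. Then $L|\Delta|$ is bounded away from zero and the error terms are $o(|\Delta|)$. A unit step in $J$ moves $\log h$ by $o(1/L)$, so we can place $d_N$ midway between the thresholds, up to $o(1/L)$. For that $J$, the difference $|p_s-p_G|$ stays bounded away from zero. This gives (b). ∎

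## Proof of Theorem 3

Sufficiency follows from concentration. For necessity, we show that failure is caused either by the combined fluctuation of all signals or by one signal with a large weight.

Put $z=M\ell_K/(\kappa\ell_N)$. Since $z/(1+z)\le\log(1+z)\le z$, the second term of $J_0$ lies between $\kappa\ell_N/M$ and $\ell_K+\kappa\ell_N/M$. Therefore

$$J_0\le\frac{3\kappa^2\ell_N}{M^2}\ \text{ if }M\le\kappa,\qquad J_0\le\frac{2\ell_K}{\log(1+z)}\ \text{ if }M\ge\kappa.\tag{10}$$

### Sufficiency

Let $J\ge C_0J_0$, so that $M\sqrt J\ge\kappa$. By (3), (6) and union bounds, with probability at least $1-\delta/4$,

$$\|A\|_\infty\le C(M+\kappa),\qquad\|B\|_\infty+\|R\|_\infty\le C\kappa,\qquad\|A\|_2\le CM\sqrt J,$$

$$S^+\le\sum_jW_j+C\big(\|W\|_2\sqrt{\ell_N}+\|W\|_\infty\ell_N\big),\qquad S^-\ge\sum_jV_j-C\|V\|_2\sqrt{\ell_N}.$$

We choose a large constant $C_3$ and then a large $C_0$.

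*Suppose $M>C_3\kappa$.* Outside a further event of probability $\delta/4$, all $A_j\ge M/2$. Then $S^+\le CM\kappa(J+\ell_N)$, while $S_n\ge\frac{M^2}4\sum_jg_{jn}^2$ for $n\in\Omega$. By (4),

$$1-p_s\le\frac\delta2+Ks^{J/2},\qquad s=\frac{C\kappa(J+\ell_N)}{MJ}\le\frac C{C_3}+\frac C{C_0}\le\frac1e .$$

It suffices to show $J\log(1/s)\ge4\ell_K$. This is immediate if $J\ge4\ell_K$. Otherwise $J\le4\ell_N$, and

$$s\le\frac{C\ell_K}{zJ}\le\frac C{C_0}\,\frac{\log(1+z)}z\le(1+z)^{-1/2}.$$

Thus $J\log(1/s)\ge C_0\ell_K/2$, which is enough.

*Suppose $M\le C_3\kappa$.* Then $\|V\|_2,\|W\|_2\le CM\kappa\sqrt J$ and $\|W\|_\infty\le C\kappa^2$. Write

$$V_j-W_j=A_j(A_j-1)+A_j(B_j-K+1)-A_j(R_j-K).$$

The first term has mean $\mu$. Apply (5) to $(A_j-1/2)^2$, and apply (3) conditionally on $A$ to the other two terms. Outside a further event of probability $\delta/4$, we obtain

$$S^--S^+\ge\mu J-C\big(M\kappa\sqrt{J\ell_N}+\kappa^2\ell_N\big).$$

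This is positive because $JM^2\ge C_0\kappa^2\ell_N$.

### Necessity

**Lemma 5** *Let $\delta\le1/2$. If $n/\delta$ is large enough and $n$ independent events each have probability at least $(\delta/n)^{1/20}$, then their union has probability at least $\delta^{1/10}$. For every $n\ge1$, the maximum of $n$ independent $\chi^2_1$ variables exceeds $c\log(n/\delta)$ with probability at least $\delta^{1/10}$.*

**Proof of Lemma:** The union has probability at least $1-\exp(-(n/\delta)^{1/20}\delta^{1/10})$. For large $a$, we have $1-e^{-as}\ge s$ on $[0,2^{-1/10}]$. This proves the first claim, and the second when $n/\delta$ is large. When $n/\delta$ is bounded and $c$ is small, one variable exceeds the level with probability at least $0.95>2^{-1/10}$. ∎

Let $J\le\epsilon J_0$, where the small constant $\epsilon$ is chosen last. We have $J_0\le(1+\kappa)^2\ell_N$ and $\kappa\le e^{\ell_N}+\ell_N+\log J$. So $J_0/J$ is bounded in terms of $\ell_N$, and small $\epsilon$ forces $\ell_N$ to be as large as we wish.

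*Case 1: $M\ge\kappa$.* Split $\Omega$ into $\Omega_1$ and $\Omega_2$, of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Let $i$ be the index $j$ that maximizes $\sum_{n\in\Omega_2}g_{jn}^2$. This maximum is at least $c\kappa$ with probability at least $\delta^{1/10}$. To see this, use Lemma 5 if $\log(J/\delta)\ge K$, and (4) otherwise.

Given the variables indexed by $\Omega_2$, the following events are independent:

1. $A_i\ge cM$ and $\|A+B\|_\infty\le CM$;
2. $\max_{n\notin\Omega}g_{in}^2\ge c\ell_N$;
3. $\min_{n\in\Omega_1}\sum_jg_{jn}^2<sJ$, where $s=c_3\kappa\ell_N/(MJ)$.

When all four events occur, $S^+\ge cM\kappa\ell_N$ and $S^-\le Cc_3M\kappa\ell_N$. The algorithm then fails if $c_3$ is small.

Events 1 and 2 each have probability at least $\delta^{1/10}$, by (3), (4) and Lemma 5. So does event 3 if $s\ge20$, by Markov's inequality. Suppose $s<20$. By (10), $s\ge c_3\log(1+z)/(2\epsilon z)$. Hence $z$ is large and $s\ge1/z$. Also $\ell_K\ge\log(1+z)/(2\epsilon)$ is large. Therefore

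$$\Pr[\chi^2_J<sJ]\ge\Pr[\chi^2_1<1/z]^J\ge(1+z)^{-J}\ge e^{-2\epsilon\ell_K}\ge(\delta/|\Omega_1|)^{1/20},$$

and Lemma 5 applies. Altogether, $1-p_s\ge\delta^{4/10}>\delta$.

In the remaining cases $M<\kappa$, so (10) gives $JM^2\le3\epsilon\kappa^2\ell_N$. Fix a large absolute constant $C_4$.

*Case 2: $M<\kappa\le C_4K$.* By (4), $\Pr[W_j<cMK]\le0.01$. By Markov's inequality, at least half of the weights exceed $cMK$ with probability at least $0.98$. Combining this with (2) and Chebyshev's inequality, we have with probability at least $0.9$

$$\|W\|_2\ge cMK\sqrt J,\qquad S_1-\sum_jW_j\le\mu J+CM\kappa\sqrt J .$$

The last bound is at most $CC_4(\sqrt\epsilon+\ell_N^{-1/2})MK\sqrt{J\ell_N}$. By Lemmas 1 and 5, $S^+-\sum W_j\ge c\sqrt{\ell_N}\,\|W\|_2$ with conditional probability at least $\delta^{1/10}$. For small $\epsilon$, this gives $1-p_s\ge0.9\,\delta^{1/10}>\delta$.

*Case 3: $\kappa>\max(M,C_4K)$.* Now $y=\log(J/\delta)\ge\kappa/2\ge C_4$. Write $A_j=a_j^2+A_j'$, with $a_j$ standard normal and $A'_j$ independent of it. Let $\mathcal E_j$ be the event

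$$a_j^2\in\Big[\frac y{10},\frac y{10}+1\Big],\quad A_j'+B_j\le4\kappa,\quad g_{j1}^2\le1,\quad g_{j2}^2\ge\frac y{10},\quad\max_{n\notin\Omega}g_{jn}^2\ge c\ell_N .$$

Its probability $p$ is at least $ce^{-y/5}\delta^{1/10}\ge ce^{-3y/10}$. Thus $Jp=\delta e^yp\ge4\delta$ when $C_4$ is large.

On $\mathcal E_j$, let $n$ attain the last maximum. Signal $j$ contributes at least $c\kappa^2\ell_N-25\kappa^2\ge c'\kappa^2\ell_N$ to $S_n-S_1$. Given signal $j$, the other signals contribute a sum with mean at least $-6\epsilon\kappa^2\ell_N$ and standard deviation at most $CM\kappa\sqrt J\le C\kappa^2\sqrt{\epsilon\ell_N}$. By Chebyshev's inequality, the probability of success given $\mathcal E_j$ is at most $0.01$.

Choose $J'\le J$ with $s=J'p\in[4\delta,3]$. The events $\mathcal E_1,\dots,\mathcal E_{J'}$ are independent, so

$$1-p_s\ge1-e^{-s}-0.01s\ge0.3s>\delta .$$

This proves necessity in all cases. ∎

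## Proof of Corollary 2

Put $\kappa_0=K+\log(1/\delta)+\log L$, and write $J=t\kappa_0^2\ell_N/M^2$. By (10), $J/J_0$ is within a factor $3$ of $t\kappa_0^2/\kappa^2$.

If $t\ge1$, then $\log J\le\log t+3\kappa_0$, so $\kappa\le(4+\log t)\kappa_0$. If $t\le1$, then $M\le\kappa_0$ gives $L\le J/t$, so $\kappa_0\le(1+\log(1/t))\kappa$.

Hence, uniformly in the other parameters, $J/J_0\to\infty$ as $t\to\infty$ and $J/J_0\to0$ as $t\to0$. Theorem 3 applies. ∎

## Proof of Theorem 4

In both limits a single signal decides the outcome. Constants in this section may depend on $M$ and $K$.

### Fixed $N$ and $J\to\infty$

For one signal, and for $m\in\Omega$ and $n\notin\Omega$, let $D_{mn}=Wg_n^2-Vg_m^2$. Its mean is $-\mu$. With $u=x^{1/3}$, define

$$T(x)=\frac{2\sqrt{\pi/3}}{\Gamma(\frac M2)\Gamma(\frac{K-1}2)}\Big(\frac u2\Big)^{(M+K-4)/2}e^{-3u/2}.$$

**Lemma 6** *As $x\to\infty$, $\Pr[D_{mn}>x]\sim T(x)$. For distinct pairs, $\Pr[(D_{mn}+D_{m'n'})/2>x]=o(T(x))$.*

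**Proof of Lemma:** The variable $\beta=g_m^2/R$ has the $\mathrm{Beta}(\frac12,\frac{K-1}2)$ law and is independent of $(A,B,R)$. With $H=1-F_1$,

$$\Pr[D_{mn}>x]=E\,H\Big(\frac x{AR}+(A+B)\beta\Big).$$

We have $H(h)\le e^{-h/2}$ and $H(h)\sim\sqrt{2/(\pi h)}\,e^{-h/2}$. Comparing densities gives, for $s\ge0$,

$$(1+s/h)^{-1/2}e^{-s/2}\le H(h+s)/H(h)\le e^{-s/2}.$$

Let $a,h\to\infty$. The range $\beta>1/2$ contributes $O(e^{-a/4})$ to the following ratio. On the rest, substitute $\beta=v/a$ and use dominated convergence to get

$$\frac{E\,H(h+(a+B)\beta)}{H(h)}\sim\frac{\Gamma(K/2)}{\Gamma((K-1)/2)}\sqrt{\frac2a}.\tag{11}$$

Now integrate over $A=ue^p$ and $R=ue^q$. The exponential factor is $\exp(-\frac u2(e^p+e^q+e^{-p-q}))$. The sum in the exponent is strictly convex and equals $3+p^2+pq+q^2$ to second order at the origin. The corresponding Gaussian integral is $4\pi/(\sqrt3u)$. Laplace's method gives

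$$\Pr[D_{mn}>x]\sim\frac{(u/2)^{(M+K)/2}}{\Gamma(\frac M2)\Gamma(\frac K2)}\cdot\sqrt{\frac2{\pi u}}\cdot\frac{\Gamma(\frac K2)}{\Gamma(\frac{K-1}2)}\sqrt{\frac2u}\cdot\frac{4\pi}{\sqrt3u}\,e^{-3u/2}=T(x).$$

Consider next the average over two distinct pairs. If $n\ne n'$, it is at most $AR(g_n^2+g_{n'}^2)/2$. The tail of this variable is $Ee^{-x/(AR)}=\exp(-(\frac32\,2^{1/3}+o(1))u)=o(T(x))$.

If $n=n'$, then $\beta$ is replaced by $(g_m^2+g_{m'}^2)/(2R)$. This is half of a $\mathrm{Beta}(1,\frac{K-2}2)$ variable, or the constant $1/2$ when $K=2$. The ratio in (11) becomes $O(1/a)$, so the tail is again $o(T(x))$. ∎

**Lemma 7** *Let $Y_j$ be i.i.d. and centered, with finite variance and $\Pr[Y>x]=(a+o(1))T(x)$, where $a\in\{0,1\}$. Then $\Pr[\sum_{j\le J}Y_j>\mu J]=(a+o(1))JT(\mu J)$.*

**Proof of Lemma:** Put $x=\mu J$, $y=x-x^{9/10}$ and $\lambda=\frac32x^{-2/3}(1+x^{-1/5})$. For large $x$ and $1/\lambda-1\le t\le y$,

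$$\lambda t-\tfrac32t^{1/3}\le-ct^{1/3}x^{-1/10}\le-cx^{2/9-1/10}.$$

Summing over unit intervals shows that $E[e^{\lambda Y};1/\lambda<Y\le y]=o(1/J)$. Since $e^s\le1+s+s^2$ for $s\le1$, and $J\lambda^2\to0$,

$$E[e^{\lambda Y};Y\le y]\le1+o(1/J).\tag{12}$$

The probability that the sum exceeds $x$ with no term above $y$ is therefore at most $(1+o(1))e^{-\lambda x}=o(T(x))$. The probability of two terms above $y$ is $O(J^2T(y)^2)=o(T(x))$.

Suppose only $Y_1$ exceeds $y$, and let $S'$ be the sum of the other terms. For the total to exceed $x$ we need $Y_1>\max(y,x-S'_+)$. On $[y,x]$ we have $|(\log T)'|\le\lambda$. So the conditional probability is at most $(a+o(1))T(x)e^{\lambda S'_+}$.

Now $e^{\lambda S'_+}\le e^{\lambda S'}+\lambda|S'|$. By (12), its expectation over the event that the other terms are at most $y$ is at most $1+o(1)$. Summing over the $J$ positions of the large term gives the upper bound.

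For the lower bound, take $a=1$. Consider the event that $Y_j>x+x^{3/5}$ and the other terms sum to at least $-x^{3/5}$. It has probability $(1+o(1))T(x)$, by Chebyshev's inequality and $T(x+x^{3/5})\sim T(x)$. Two such events intersect with probability $O(T(x)^2)$. Bonferroni's inequality gives the claim. ∎

Up to ties, which have probability zero, failure is the union of the $K(N-K)$ events $\{S_n>S_m\}$. Apply Lemmas 6 and 7 to $D_{mn}+\mu$, noting that $T(x-\mu)\sim T(x)$. Each event has probability $(1+o(1))JT(\mu J)$.

If two of the events occur, then the average of the two differences $S_n-S_m$ is positive. By the same lemmas, this has probability $o(JT(\mu J))$. Hence $1-p_s\sim K(N-K)JT(\mu J)$, which is (a).

### The limit $N\to\infty$

It suffices to treat an arbitrary sequence $J=J(N)$, passing to subsequences as needed. Put $w=\mu J/(2L)$, $W^*=\max_jW_j$ and $\eta=(\log L)^{-3/2}$. We must show that $p_s=\Pr[W^*<w]+o(1)$.

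If $J\le\sqrt L$, then $w\to0$. Also $S_1=O_P(\sqrt L)$ and $S^+\ge(2+o_P(1))LW_1$. Both probabilities tend to zero, so we assume $J>\sqrt L$.

Laplace's method gives $\Pr[W_1>t]\sim Ct^{(M+K-3)/4}e^{-\sqrt t}$. Hence $W^*/\log^2J\to1$ in probability, and $\sqrt{W^*}$, after centering, has a Gumbel limit. It follows that

$$\Pr[\,|W^*/w-1|\le\eta\,]\to0.\tag{13}$$

Indeed, this is clear if $w\ge4\log^2J$. Otherwise $\log J=O(\log L)$, and the event confines $\sqrt{W^*}$ to an interval of length $O(\eta\log L)=o(1)$.

By Chebyshev's inequality, $S^-=\sum_jW_j+\mu J+O_P(\sqrt J)$, and $\|W\|_2^2\le CJ$ with probability tending to one. Note that $\sqrt J=o(\eta J)$.

Suppose $W^*>(1+\eta)w$, with the maximum attained at index $i$. Choose $n\notin\Omega$ to maximize $g_{in}^2$. With probability tending to one, $g_{in}^2\ge2L-2\log L$. The variables $g_{jn}$ with $j\ne i$ are unaffected by this choice. Therefore

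$$S_n-\sum_jW_j\ge(1+\eta/2)\mu J-O_P(\sqrt J),$$

and the algorithm fails, outside an event of probability $o(1)$.

Suppose $W^*<(1-\eta)w$. Put $\lambda=(1+\eta/2)/(2w)$, so that $2\lambda W_j\le1-\eta/2$ for all $j$. We may assume $w\ge W^*\ge c\log^2L$. For $0\le s<1$ we have $-\log(1-s)-s\le s^2\log(e/(1-s))$. Hence, for $n\notin\Omega$,

$$\log E\big[e^{\lambda(S_n-\sum_jW_j)}\,\big|\,W\big]\le\frac{CJ\log(1/\eta)}{w^2}\le\frac{CL\log(1/\eta)}{\log^2L}=o(\eta L).$$

By Markov's inequality and a union bound,

$$\Pr\Big[S^+-\sum_jW_j>(1-\eta/4)\mu J\;\Big|\;W\Big]\le Ne^{-(1+\eta/8)L+o(\eta L)}\to0 .$$

So the algorithm succeeds, outside an event of probability $o(1)$.

Together with (13), this proves the formula in (b). Since $W^*/\log^2J\to1$ in probability, the transition occurs where $\mu J/(2L)\sim\log^2J$, that is, at $J\sim2\mu^{-1}L\log^2L$. ∎
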